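\documentclass[conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks
\begin{document}

\title{No smallest computable monotone above the distillable entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distillable entanglement is the rate at which Bell pairs can be extracted from a bipartite state by local operations and two-way classical communication. It has been an open question whether this rate is Turing computable. In this work, we prove that no algorithm approximates it, on states of arbitrary finite dimension, to within any fixed number of e-bits. To each Turing machine we assign a state whose distillable entanglement equals a known number if the machine halts, and falls short of it by a prescribed amount otherwise. The result extends to the probabilistic approximate distillable entanglement and to the two-way assisted quantum capacity. As an application, we show that there is no smallest one among the computable selective entanglement monotones that bound the distillable entanglement from above. Below each of them lies another, which is smaller on some state by as many e-bits as one wishes.
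\end{abstract}

\section{Introduction}

Two distant parties who share many copies of a noisy state can try to turn them into Bell pairs by \emph{local operations and classical communication (LOCC)}. The best rate is the \emph{distillable entanglement} \cite{BDSW96}, the lower extreme of the asymptotic entanglement measures \cite{HHH00}. As no general way of evaluating it is known, one works with upper bounds. The most prominent is the Rains relative entropy \cite{R01}. Eisert and Wilde \cite{EW22} proved that it is a selective entanglement monotone, which made it the smallest computable one then known. They also recalled that the distillable entanglement itself might not be computable \cite{WCP11}.

This leaves two questions. Can computable bounds be brought close to the distillable entanglement? If not, does the search for smaller computable monotones at least come to an end?

Much has been learned since. The regularized Rains bound is computable \cite{FFF25}. Lami \cite{L26} showed that it is not tight, even for operations that completely preserve the positivity of the partial transpose, and recorded the computability of the LOCC rate as unresolved. Uncomputability is known for capacities of channels with memory \cite{EP18}, for a zero-error capacity assisted by maximal entanglement \cite{BMZ26}, and for the unassisted quantum capacity \cite{Q26}. For distillation, a converse must in addition cover protocols that act on many copies and exchange an unlimited number of messages in both directions.

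In this work, we answer both questions in the negative. We reduce the halting problem to approximating the distillable entanglement within any additive constant, the local dimensions being part of the input. We then improve on every computable selective monotone that bounds the distillable entanglement from above. Throughout, computability refers to the existence of an algorithm, not to its efficiency.

Our states are mixtures of maximally entangled states with a hidden label. Most of the label is stored in \emph{locks}, which can be read for free by parties who know where to look. Looking in the wrong place destroys entanglement. The right place in the first lock is the outcome of a nonlocal game supplied by $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}. Given a perfect strategy, the parties play it with borrowed entanglement and attain the Rains bound. The main work is to show that a protocol coming close to this rate has to win the game, although the parties may communicate.

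The locks are in the spirit of entanglement locking \cite{HHHO05}. The converse borrows the change-of-measure method \cite{TW20}, the restoring of density from lifting theorems in communication complexity \cite{GPW17}, and the pure-state monotones of ref.~\cite{JV20}. It also uses complex interpolation, which was applied to distillation in ref.~\cite{L26}.

\section{Preliminaries}

We first fix notation and the quantities of interest, and then put the games of ref.~\cite{JNVWY} in the form that we need.

\subsection{Distillation, monotones, and entropies}

All systems are finite dimensional and logarithms are binary. Bit strings are added modulo two. We identify bipartite vectors with matrices, and $\Phi^M$ is the maximally entangled state of Schmidt rank $M$. For $\tau\geq0$, set
\begin{equation*}
Y(\tau)\coloneqq\sup_{M,\ \mathcal L\in\operatorname{LOCC}}\sqrt M\,\Tr[\Phi^M\mathcal L(\tau)].
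\end{equation*}
This function is sublinear, supermultiplicative, increasing in the operator order, and non-increasing under LOCC. A separable tensor factor multiplies it by the trace of that factor.

The distillable entanglement $E_D(\rho)$ is the largest rate $\frac1n\log M$ at which $\Tr[\Phi^M\mathcal L(\rho^{\otimes n})]$ can tend to one. The \emph{probabilistic approximate distillable entanglement (PADE)} of ref.~\cite{EW22} instead counts $\frac pn\log M$, when a state of fidelity $1-\eps$ with $\Phi^M$ is heralded with probability $p$. Its asymptotic values for $\eps\to0$ and $\eps\to1$ are denoted by $E_d$ and $\widetilde E_d$. With $R$ the Rains relative entropy \cite{EW22},
\begin{equation}
E_D\leq E_d\leq\widetilde E_d\leq R.\label{eq:chain}
\end{equation}

A function $E$ of bipartite states is a \emph{selective monotone} if $E(\rho)\geq\sum_xp(x)E(\rho_x)$ whenever LOCC turns $\rho$ into $\rho_x$ with probability $p(x)$. It is \emph{computable} if one algorithm evaluates it, to any requested precision, on all states with rational entries.

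For a random string $X$ of $k$ bits, the \emph{deficiency} is $\Delta(X|C)\coloneqq k-H(X|C)$. If $C$ determines the length, we use the expected length. Deficiency obeys the chain rule. Conditioning on a further variable $G$ increases it by $I(X;G|C)\leq H(G)$. We often use the Gibbs inequality
\begin{equation}
\E\log h(X)+H(X)\leq\log\textstyle\sum_xh(x).\label{eq:gibbs}
\end{equation}

\subsection{Nonlocal games}

We need games in which the answer distribution of a perfect strategy is known in advance. The next lemma is close to the zero-knowledge results of ref.~\cite{MS24}. It is derived from ref.~\cite{JNVWY} in Appendix~\ref{app:game}.

\begin{lemma}[Games with uniform answers]\label{lem:game}
From a Turing machine one can compute integers $l\geq1$ and $s\geq2$, a rational $\nu\in[1/2,1)$, a list of permutations $\pi$ of $\{0,1\}^l$, and a balanced function $f_{e,e'}:\{0,1\}^s\to\{0,1\}$ for each pair $(e,e')=(e,\pi(e))$. The length of the list is a power of two, the pairs form a connected bipartite graph, and the following holds.
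\begin{enumerate}
\item If the machine halts, there are projective measurements $\{A^e_a\}_a$ and $\{B^{e'}_b\}_b$ on some $\mathbb C^d$, with every $B^{e'}_b$ of rank $d/2^s$, such that $A^e_a=\sum_{b:f_{e,e'}(b)=a}B^{e'}_b$ for all pairs.
\item Otherwise, players who receive $e$ and $e'=\pi(e)$ for uniform $e$ and $\pi$, share entanglement, and do not communicate give answers with $a=f_{e,e'}(b)$ with probability at most $\nu$.
\end{enumerate}
\end{lemma}

\section{Uncomputability of Distillable Entanglement}

We now state the first main result. Its proof occupies this section, with three lemmas deferred to the appendices.

\begin{theorem}[Halting gap]\label{thm:main}
From a Turing machine and an integer $g\geq1$, one can compute a bipartite state $\rho$ with rational entries and an integer $E_\star\geq R(\rho)$ such that the following holds.
\begin{enumerate}
\item If the machine halts, then $E_D(\rho)=R(\rho)=E_\star$.
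\item Otherwise, $Y(\rho^{\otimes n})^2\leq2^{n(E_\star-g)}$ for all $n$, and $\widetilde E_d(\rho)\leq E_\star-g$.
\end{enumerate}
\end{theorem}

The last bound follows from the one before it. Indeed, a PADE protocol has overall fidelity at least $p(1-\eps)$, so that $p\log M\leq n(E_\star-g)-2p\log(p(1-\eps))$.

It suffices to prove the theorem with $g$ replaced by a computable $\gamma>0$, and then to take a tensor power. We use $\gamma=2^{-N}$ for a large prime $N$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$. The implied bounds depend only on the game of Lemma~\ref{lem:game} and are computable from it.

\subsection{The states}

The state consists of game registers and two locks.

Each party has a game register of $l+s$ qubits. Extend every $f_{e,e'}$ to a permutation $(f,f')_{e,e'}$ of $\{0,1\}^s$. For $\omega=(w,w')\in\{0,1\}\times\{0,1\}^{s-1}$, let
\begin{equation}
\phi\propto\sum_{e,b}(-1)^{(t,t')\cdot(e,a)}|e,a\rangle\otimes|\pi(e),b\rangle,\label{eq:phi}
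\end{equation}
where $a=\omega+(f,f')_{e,\pi(e)}(b)$. This depends on two \emph{game keys}, $\zeta_1=(\pi,t)$ and $\zeta_2=t'$, with $t$ of length $l+1$ and $t'$ of length $s-1$. For fixed keys, a product unitary independent of $\omega$ turns $\phi$ into $\sum_{e,j}|e,j+\omega\rangle|e,j\rangle$. Passing to the Hadamard basis for $j$ shows:
\begin{itemize}
\item[(P)] For fixed game keys, the $2^s$ vectors $\phi$ are orthonormal and lie in the span of $2^{l+s}$ orthonormal product vectors.
\end{itemize}

Each lock has a \emph{location}, which is $w$ for the first lock and $\omega$ for the second. A \emph{cell} is a pair of equal registers, one for each party. A lock has a one-qubit \emph{pointer cell} for each possible location $i$, an $N$-qubit \emph{key cell} for each triple $(i,c,c')$ with $c,c'\in\{0,1\}$, and one $N$-qubit \emph{spare cell}.

For a \emph{seed} $z\in\mathbb F_{2^N}$, write $\Gamma(z)=(z,z^3,\dots,z^{2m-1})$ as a bit string, with $m=O(1)$. Disjoint segments of it define a shift $\sigma_\ell(z)$ and a phase $t_\ell(z)$ for each cell $\ell$, as well as the game key of the lock. The shift of each key cell is one whole power of $z$. It is a bijective function of $z$ for $N>2m$, since all prime factors of $2^N-1$ exceed $N$. By the Weil bound \cite{CU57}, every nontrivial character $\chi$ of the bit strings satisfies
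\begin{equation}
\Bigl|\sum_z\chi(\Gamma(z))\Bigr|\leq2m\,2^{N/2}.\label{eq:weil}
\end{equation}

The state of a lock with location $i$ is specified by \emph{open values} $(c,c',u,v)$. Pointer cell $i$ holds $|c\rangle|c'\rangle$, and key cell $(i,c,c')$ holds $|u\rangle|v\rangle$. The other pointer and key cells are called \emph{closed}. The seed is defined by $\sigma_{(i,c,c')}(z)=u+v$, and an \emph{offset} by $c+c'+\sigma_i(z)$. Each closed or spare cell $\ell$ is in the state
\begin{equation*}
\propto\sum_k(-1)^{t_\ell(z)\cdot k}|k\rangle|k+\sigma_\ell(z)\rangle,
\end{equation*}
where the offset is added to the shift for pointer cells.

A \emph{table} is a list of basis values for one party's pointer and key cells. Two tables are \emph{consistent} if their sum is the list of shifts for some seed and offset. Importantly, this notion does not involve the location. For each location, consistent pairs correspond one-to-one to choices of the open values and of Alice's closed values.

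The label $Z$ consists of $\omega$ and the open values of both locks, and has $H_0=s+4(N+1)$ bits. It determines a pure state $\psi_Z$, which is maximally entangled of a Schmidt rank $2^{\bar E}$ independent of $Z$. We define
\begin{equation*}
\rho\coloneqq2^{-H_0}\sum_Z|\psi_Z\rangle\!\langle\psi_Z|,\qquad E_\star\coloneqq\bar E-s.
\end{equation*}

Fix both seeds and offsets. By (P), the corresponding $2^{s+2(N+1)}$ vectors $\psi_Z$ are orthonormal and lie in the span of $2^{\bar E+2(N+1)}$ orthonormal product vectors. Hence
\begin{equation}
\rho\leq2^{E_\star}\sigma\label{eq:dom}
\end{equation}
for a separable state $\sigma$, and $R(\rho)\leq E_\star$.

\subsection{Halting case}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Suppose that the parties hold $\rho\otimes\Phi^d$, and let
\begin{equation*}
\Pi=\sum_{e',b}|e',b\rangle\!\langle e',b|\otimes B^{e'}_b.
\end{equation*}
As in remote state preparation \cite{BHLSW05}, Bob applies the instrument with Kraus operators $2^{s/2}d^{-1}\Pi W$, where $W$ ranges over the Weyl operators on $\mathbb C^d$. It is trace preserving because each $B^{e'}_b$ has rank $d/2^s$. He announces $W$, and Alice applies $\overline W$. The term $(e,b)$ of \eqref{eq:phi} is now accompanied by $(I\otimes B_b^{\pi(e)})|\Phi^d\rangle$.

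Alice coherently measures the transpose of $\{A^e_a\}_a$ and adds the outcome to the first bit of $a$. The result is $w$ with certainty, so she can announce it and undo the computation. The parties read and announce the open pointer cell of the first lock, and then its open key cell. This gives them $\pi$. Alice can now coherently read $b$ from her half of $\Phi^d$, and she obtains $\omega$ in the same way. They open the second lock, and so know $Z$.

The remaining state is known and maximally entangled of rank $2^{\bar E-s}d$. Thus they gain $E_\star$ e-bits and recover $\Phi^d$ exactly, ready for the next copy. Bob's marginal of $\rho$ is maximally mixed, so the coherent information is at least $\bar E+2(N+1)-H_0>0$. The first $\Phi^d$ can therefore be distilled from $o(n)$ copies with vanishing error \cite{DW05}. Hence $E_D(\rho)\geq E_\star$, and \eqref{eq:chain} gives equality.
\end{proof}

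\subsection{Non-halting case}

Suppose that a protocol on $\rho^{\otimes n}$ reaches fidelity $F$ with $\Phi^M$, where $MF^2>2^{n(E_\star-\gamma)}$. Since \eqref{eq:dom} gives $MF\leq2^{nE_\star}$, we have
\begin{equation}
MF\geq2^{n(E_\star-\gamma)},\qquad F\geq2^{-\gamma n}.\label{eq:assume}
\end{equation}
We may assume that the protocol has finitely many rounds and outcomes, that the parties alternate, and that all discarded systems are measured and announced. Each transcript $T=(m_1,m_2,\dots)$ then has a single Kraus operator $K_T\otimes L_T$. From now on, $Z$ is the label of all $n$ copies. We condition on the output passing the test for $\Phi^M$, that is, we use the distribution
\begin{equation}
Q(Z,T)=\frac{2^{-nH_0}}{MF}\bigl|\Tr[K_T\psi_ZL_T^{\mathsf T}]\bigr|^2.\label{eq:Q}
\end{equation}
Call a quantity \emph{negligible} if it is at most $n2^{-cN}$ for large $N$, with $c>0$ depending only on the game.

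The first step is to find, for almost every lock, a moment at which its location is known but its key cell is not. The proof takes up Appendices~\ref{app:tables} and~\ref{app:schedule}.

\begin{lemma}[Disclosure schedule]\label{lem:schedule}
Under \eqref{eq:assume}, one can extend $Q$ by auxiliary random variables, and interleave the messages with these variables and with \emph{disclosures} of the $2n$ locks, as follows. The past determines which item comes next. Each lock is disclosed once, the first lock of a copy before the second. A disclosure reveals the location, then $(c,c')$, then $(u,v)$. Conditioned on the past and summed over the sequence, the following are negligible:
\begin{enumerate}
\item the entropies of the locations;
\item the deficiencies of the pairs $(u,v)$;
\item the information about $(Z,T)$ in the auxiliary variables.
\end{enumerate}
\end{lemma}

The second step follows a hybrid vector $\Omega$ along this sequence. It is obtained by applying the Kraus operators of the messages so far to a modified input. Initially, every input register is maximally entangled with a reference system held by its owner. Such registers can later be given any other input $\psi$ by contracting their references with $\psi$ and multiplying by the square root of the references' total dimension. We call this \emph{substituting} $\psi$.

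When a lock is disclosed, we substitute its true state. With a first lock, we also substitute the normalization of
\begin{equation}
\sum_{e,b}(-1)^{t\cdot(e,w+f(b))}|e,w+f(b)\rangle\otimes|\pi(e),b\rangle|f'(b)\rangle.\label{eq:half}
\end{equation}
Here the last system is a new reference of Bob, and Alice's last $s-1$ game qubits keep their reference. With a second lock, we contract these two references with the normalization of $\sum_j(-1)^{t'\cdot j}|j\rangle|j+w'\rangle$ in the same way, which yields \eqref{eq:phi}. Thus $\Omega$ starts as a product vector and ends as $K_T\psi_ZL_T^{\mathsf T}$.

We measure $\Omega$ by a Schatten norm:
\begin{equation*}
\N(\Omega)\coloneqq\|\Omega\|_p^2,\quad p=\tfrac2{1+\theta},\quad\theta=1-\mu,\quad\mu=N^{-6}.
\end{equation*}
The outcomes of a local instrument satisfy \cite{JV20}
\begin{equation}
\textstyle\sum_m\N(\Omega_m)\leq\N(\Omega).\label{eq:JV}
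\end{equation}
Indeed, the other party's reduced operators add up to the original one, and $\|\cdot\|_{p/2}$ is superadditive on positive operators. The game enters through the next lemma, proven in Appendix~\ref{app:lock}.

\begin{lemma}[Disclosing one lock]\label{lem:lock}
Suppose that the machine does not halt. Fix the location of a lock, and suppose that $(c,c')$ has been substituted. Let $\Omega\neq0$ be any bipartite vector containing the remaining references. Let $\Omega_{uv}$ result from the rest of the substitution, whose input has Schmidt rank $2^E$. For every distribution $q(u,v)$ with deficiency $\delta$,
\begin{equation*}
\E_q\log\frac{\N(\Omega_{uv})}{\N(\Omega)}\leq\delta+\theta E+\mu\,\Xi
\end{equation*}
with $\Xi=O(N)$. If $\delta\leq\mu$, one can take $\Xi=1+\log\nu+o(1)$ for a first lock and $\Xi=s-1+o(1)$ for a second lock.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
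We track $\E\log\N(\Omega)$, which starts at zero. By \eqref{eq:gibbs} and \eqref{eq:JV}, a message decreases it by at least its conditional entropy. Substituting $(c,c')$ is a local measurement of two reference qubits, rescaled by a factor of two. It therefore adds at most the deficiency of $(c,c')$.

For the rest of each substitution we use Lemma~\ref{lem:lock}. The two values of $E$ in a copy sum to $\bar E$. By Lemma~\ref{lem:schedule}, the expected number of locks with $\delta>\mu$ is negligible. Let $\Sigma$ be the total conditional entropy of all messages and open values. At the end,
\begin{multline*}
\E\log\N(\Omega)\leq n(H_0-s)-\Sigma+\theta n\bar E\\
+\mu n\bigl(s+\log\nu+o(1)\bigr).
\end{multline*}
The whole sequence determines $(Z,T)$. By the chain rule and Lemma~\ref{lem:schedule}, $H(ZT)-\Sigma$ is thus negligible.

On the other hand, H\"older's inequality gives $\N(\Omega)\geq M^{\theta-1}|\Tr\Omega|^2$ at the end. By \eqref{eq:Q},
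\begin{equation*}
\E\log\N(\Omega)\geq\theta\log M+\log F+nH_0-H(ZT).
\end{equation*}
Combining the two bounds, we find that
\begin{equation*}
\theta\log M+\log F\leq\theta nE_\star+\mu n\bigl(\log\nu+o(1)\bigr).
\end{equation*}
By \eqref{eq:assume}, the left side is at least $\theta nE_\star-2\gamma n$. Since $\log\nu<0$ and $\gamma=o(\mu)$, this is a contradiction for all primes $N$ above a computable threshold.
\end{proof}

\begin{corollary}[No additive approximation]\label{cor:approx}
No algorithm approximates $E_D$, $E_d$, or $\widetilde E_d$ within a fixed additive constant on all states with rational entries. The same holds for the two-way assisted quantum capacity of channels with rational Choi matrices.
\end{corollary}

\begin{proof}
For large $g$, such an algorithm would decide the halting problem, by Theorem~\ref{thm:main} and \eqref{eq:chain}. For the capacity, consider the channel that teleports through $\rho$ and hands Bob the Bell outcome without correcting. Each use can be simulated by LOCC from one copy of $\rho$. Conversely, sending half of a maximally entangled state yields $\rho$ up to a Pauli operator on Alice's side, which Bob can announce. Hence the two-way capacity is $E_D(\rho)$, as in ref.~\cite{BDSW96}.
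\end{proof}

\begin{corollary}[Computable bounds are loose]\label{cor:loose}
Let $E\geq E_D$ be computable, or the infimum of a uniformly computable sequence. For each $g$, there is a state from part 2 of Theorem~\ref{thm:main} with $E(\rho)\geq E_\star\geq E_D(\rho)+g$.
\end{corollary}

\begin{proof}
Otherwise $E(\rho)<E_\star$ would hold exactly for the non-halting machines, which could then be enumerated.
\end{proof}

\section{Smaller Computable Monotones}

Corollary~\ref{cor:loose} alone would still allow a best computable monotone, lying far above $E_D$. In this final section we exclude this, by adapting the Rains relative entropy to a given state. Separately concave envelopes like the one below are familiar from interactive source coding \cite{MI13}.

\begin{lemma}[Adapted Rains relative entropy]\label{lem:adapt}
Let $\rho$ have rational entries, with $Y(\rho^{\otimes n})^2\leq2^{nr}$ for all $n$. For every $r'>r$, there is a computable selective monotone $R_\rho\geq E_D$, defined on all bipartite states, with $R_\rho(\rho)\leq r'$.
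\end{lemma}

\begin{proof}
Here $O(\eps)$ refers to $\eps\to0$ for fixed $\rho$. Cover the states on the space of $\rho$ by $J$ operator-norm balls of radius $\eps$, centered at states $\sigma_j$. Let $\lambda_j$ be a subordinate partition of unity, and put $\tau_j=\sigma_j+\eps I$. Then $\sigma\leq\tau_j\leq\sigma+2\eps I$ whenever $\lambda_j(\sigma)>0$. For $A,B\geq0$, write $(A\otimes B)^{1/2}\rho(A\otimes B)^{1/2}=p\sigma$ with $\sigma$ a state, and set $q_j(A,B)=p\lambda_j(\sigma)$.

A \emph{splitting} of $(A,B)$ is a finite tree in which each node writes one of its two operators as a sum of positive operators. Splittings of $(I,I)$ are LOCC measurements. For each of them, sum the vectors $q(A,B)$ over the leaves and add $\eps/J$ to every coordinate. The resulting vectors form a convex set $\mathcal Q$.

For $q\in\mathcal Q$, the operator $\sum_jq_j\tau_j\otimes|jj\rangle\!\langle jj|$ is at most an LOCC image of $\rho$ plus a separable operator of trace $O(\eps)$. So its $n$th tensor power has $Y\leq y^n$, where $y=2^{r/2}+O(\eps)$. Keep only the flag strings of one type $P$, and remove the polynomial factor by supermultiplicativity. For a string of that type,
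\begin{equation*}
\tfrac1n\log Y(\tau_{j_1}\otimes\dots\otimes\tau_{j_n})\leq\log y+\inf_{q\in\mathcal Q}D(P\Vert q).
\end{equation*}
The right side is convex and continuous in $P$. By supermultiplicativity, the inequality persists on the convex hull of the pairs formed by $P$ and the left side. An affine function $\sum_jP_j\log v_j$ therefore separates the two sides. Choosing $P_j\propto q_jv_j$ in the upper inequality, we obtain
\begin{equation}
Y\Bigl(\bigotimes_i\tau_{j_i}\Bigr)\leq\prod_iv_{j_i},\qquad\sup_{q\in\mathcal Q}\sum_jq_jv_j\leq y.\label{eq:prices}
\end{equation}

Let $V_0(A,B)$ be the supremum, over splittings of $(A,B)$, of $\sum_jv_jq_j$ summed over the leaves. It is homogeneous, superadditive, and increasing in each argument, and $V_0(I,I)\leq y$. We now replace it by a computable majorant. Put $A_\eps=A+\eps\Tr[A]I$, and average $V_0(GA_\eps G^\dagger,HB_\eps H^\dagger)$ over matrices $G,H$ with a smooth density. Take its support so close to $I$ that $A\leq GA_\eps G^\dagger\leq A_{2\eps}$, and likewise for $H$. The average majorizes $V_0$ and is separately concave. It is smooth on pairs of unit-trace positive operators, as the change of variables $G\mapsto GA_\eps^{1/2}$, $H\mapsto HB_\eps^{1/2}$ shows.

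On these pairs, add $\eps(3-\Tr A^2-\Tr B^2)$, which makes both properties strict. Approximate the result in $C^2$ by a polynomial with rational coefficients, and extend it homogeneously. This gives a computable $V\geq V_0$, positive on nonzero arguments and superadditive in each, with $V(I,I)\leq y+O(\eps)$.

On any bipartite system, let $\mathcal K$ be the convex hull of
\begin{equation*}
(K\otimes L)\rho(K\otimes L)^\dagger/V(K^\dagger K,L^\dagger L),\qquad K,L\neq0,
\end{equation*}
and define $R_\rho(\sigma)\coloneqq2\min_{\tau\in\mathcal K}D(\sigma\Vert\tau)$. For small $\eps$, we have $R_\rho(\rho)\leq2\log V(I,I)\leq r'$.

By superadditivity of $V$, the branches of a selective LOCC operation map $\tau\in\mathcal K$ to $s(x)\tau_x$, with $\tau_x\in\mathcal K$ and $\sum_xs(x)\leq1$. As in ref.~\cite{EW22}, data processing and the direct-sum property give
\begin{equation*}
D(\sigma\Vert\tau)\geq D(p\Vert s)+\sum_xp(x)D(\sigma_x\Vert\tau_x).
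\end{equation*}
Since $D(p\Vert s)\geq0$, this proves selective monotonicity.

Because $V\geq\sum_jv_jq_j$, each $\tau\in\mathcal K$ is at most a convex combination of images of the $\tau_j/v_j$ under local contractions. So \eqref{eq:prices} gives $Y(\tau^{\otimes n})\leq1$. A distillation protocol for $\sigma$ thus provides a test that accepts $\sigma^{\otimes n}$ with probability tending to one and has weight at most $M^{-1/2}$ on $\tau^{\otimes n}$. The converse part of the quantum Stein lemma yields $E_D(\sigma)\leq2D(\sigma\Vert\tau)$.

Finally, $\mathcal K$ has computable finite nets. Rank-one $K,L$ show that it contains a known positive multiple of the identity. Mixing this in with a small weight changes the minimum by a known small amount and makes the objective Lipschitz. Hence $R_\rho$ is computable.
\end{proof}

\begin{theorem}[No smallest computable monotone]\label{thm:nosmallest}
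Let $E\geq E_D$ be a computable selective monotone, and let $g\in\mathbb N$. There is a computable selective monotone $E'$ with $E_D\leq E'\leq E$, such that $E'(\rho)\leq E(\rho)-g$ for some state $\rho$.
\end{theorem}

\begin{proof}
Take $\rho$ from Corollary~\ref{cor:loose} with gap $g+1$. Apply Lemma~\ref{lem:adapt} with $r'=E_\star-g$, and put $E'=\min\{E,R_\rho\}$. A minimum of selective monotones is a selective monotone.
\end{proof}

\begin{remark}[Normalization and efficiency]
If $E$ vanishes on separable states and $E(\Phi^M)=\log M$, then so does $E'$, since it lies between $E_D$ and $E$. We do not claim that $E'$ is convex or efficiently computable.
\end{remark}

To summarize, the distillable entanglement cannot be approximated by any algorithm when the dimension is part of the input, and the computable selective monotones above it have no minimal element. Our argument leaves open whether $E_D$ is computable in a fixed dimension, such as for two qubits.

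\appendices

\section{Proof of Lemma~\ref{lem:game}}\label{app:game}

By ref.~\cite{JNVWY} (see also \cite[Theorem~3.2]{MS24}), one can compute a game $\mathcal G$ whose entangled value is at most $1/2$ if the machine does not halt. If it halts, $\mathcal G$ has a perfect finite-dimensional synchronous strategy, and hence a perfect projective strategy on a maximally entangled state \cite{PSSTW16}.

Introduce a Boolean variable $P_{q,a}$ for each question $q$ of either player and each answer $a$. Over $\mathbb F_2$, impose $\sum_aP_{q,a}=1$, and $P_{q,a}P_{q,a'}=0$ for $a\neq a'$. Also impose $P_{q,a}P_{q',a'}=0$ whenever these answers lose on a question pair that is asked. In the halting case, Alice's projections and the transposes of Bob's solve these equations, and those in any one equation commute.

We randomize the equations in the manner of ref.~\cite{IK00}. Write each $P_{q,a}$ as a sum of five shares. An equation becomes $\sum_im_i=c$, with at least five monomials of degree one or two in the shares. Give it new variables $r_i,t_i$. Its \emph{contexts} are the set of all $r_i$, the set of all $t_i$, for each $i$ the set of $r_i,t_i$ and the shares in $m_i$, and every pair among its shares and new variables. Add one common dummy variable to all contexts.

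Given a solution of the equation, draw the shares uniformly subject to their sums, and the $r_i$ uniformly subject to $\sum_ir_i=0$. Set $t_i=m_i+r_i$, and let the dummy be uniform. The distribution $p_y$ on a context $y$ does not depend on the solution. Indeed, the $t_i$ are uniform subject to their sum, and every other context involves at most four shares. All probabilities are dyadic, and each variable is unbiased. Choose $s$, and for each $y$ a map from $\{0,1\}^s$ to assignments that sends the uniform distribution to $p_y$.

Label the pairs $(x,y)$ with $x\in y$ by strings $e\in\{0,1\}^l$, allowing repetitions. List all permutations with $x(e)\in y(\pi(e))$ for every $e$, again with repetitions. Every pair with $x(e)\in y(e')$ occurs: compose a transposition preserving $x$ with one preserving $y$. The dummy makes the graph connected. Let $f_{e,e'}(b)$ be the value of $x(e)$ in the assignment for $y(e')$ given by $b$.

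If the machine halts, adjoin the random bits above to the projections as diagonal matrices. The joint spectral projections of a context $y$ then have normalized traces $p_y$. After making $d$ a multiple of $2^s$, split them into projections of rank $d/2^s$. This proves part 1.

For part 2, let a projective strategy on $\psi$ lose with probability $\eps$. Fix one question of Alice for each variable and one of Bob for each context. On $\psi$, Alice's projection for $x$ agrees with Bob's projection for $x$ in any context, up to $O(\sqrt\eps)$.

Consider the relations saying that the variables of a context commute and take values in the support of $p_y$. Alice's projections satisfy them on $\psi$ up to $O(\sqrt\eps)$. So does each fixed element of the two-sided ideal that the relations generate, since factors on the right can be moved to Bob. Modulo this ideal, all variables of one equation commute, and the decoded $P_{q,a}$ satisfy that equation.

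Now play $\mathcal G$ by measuring, one after another, the shares of all $P_{q,a}$ for the question received. After moving Bob's projections to Alice, each invalid or losing outcome is represented by an element of the ideal. The strategy thus wins with probability $1-O(\eps)$. The constant is computable, as the finitely many ideal memberships can be found by search. This bounds $\eps$ from below and gives $\nu$.\hfill$\square$

\section{Classical Tables for a Good Protocol}\label{app:tables}

In this appendix, we assign classical values to the closed cells. We obtain tables $\A$ of Alice and $\B$ of Bob for all $2n$ locks, with the open values prescribed by $Z$. They need not be consistent. For a set $S$ of locks, $U_S$ and $V_S$ denote their key entries.

\begin{lemma}[Classical tables]\label{lem:tables}
Under \eqref{eq:assume}, $Q$ extends to tables $\A,\B$ that are independent given $(Z,T)$, such that:
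\begin{enumerate}
\item[(a)] the closed entries of each have deficiency at most $\gamma n$ given $(Z,T)$;
\item[(b)] $\Delta(\A\B)+\sum_tI(m_t;\mathsf R_t|\mathsf S_t,m_{<t})$ is negligible, where $\mathsf S_t$ and $\mathsf R_t$ are the tables of the sender and the receiver;
\item[(c)] for every random variable $C$ that determines $T$, all locations, a set $S$ of locks, and the tables outside $S$, the quantity $\frac N4\E|S|$ exceeds $\Delta(U_SV_S|C)$ at most negligibly.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\bar E=E_1+E_2$, where $E_1$ comes from the closed cells. Let $k$ list Alice's closed values, and let $(a,b)$ be the consistent tables given by $(Z,k)$. On the game registers and spare cells, $\psi_Z$ is $2^{-nE_2/2}W_Z$ for a unitary $W_Z$. Let $K_{T,a}$ and $L_{T,b}$ be the Kraus operators with the tables inserted, and define
\begin{gather*}
\alpha=2^{-nE_2}\|K_{T,a}\|_2^2,\qquad\beta=2^{-nE_2}\|L_{T,b}\|_2^2,\\
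\lambda=2^{-nE_2}\bigl|\Tr[K_{T,a}W_ZL_{T,b}^{\mathsf T}]\bigr|\leq\sqrt{\alpha\beta}.
\end{gather*}
Given $(Z,T)$, draw $k$ and $k'$ independently with probabilities proportional to $\lambda$. Take $\A$ from $(Z,k)$ and $\B$ from $(Z,k')$. Put $\Delta_0=\Delta(k|ZT)$.

The triangle inequality gives
\begin{equation*}
|\Tr[K_T\psi_ZL_T^{\mathsf T}]|\leq2^{n(E_2-E_1)/2}\textstyle\sum_k\lambda.
\end{equation*}
Using $\lambda=Q(k|ZT)\sum_k\lambda$ with \eqref{eq:assume} and \eqref{eq:Q}, we find that
\begin{equation}
\E\log\lambda^2\geq2\Delta_0+n(H_0-s)-H(ZT)-\gamma n.\label{eq:star}
\end{equation}
A consistent pair of tables fixes the seeds, whatever the locations are. For such a pair, (P) and Bessel's inequality bound $\sum_\omega\lambda^2$ by the probability of $T$ on a fixed mixture of product inputs. Hence $\sum_{T,\omega}\lambda^2\leq1$. There are $2^{n(H_0-s+E_1)}$ consistent pairs, so \eqref{eq:gibbs} gives
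\begin{equation*}
\E\log\lambda^2\leq\Delta_0+n(H_0-s)-H(ZT).
\end{equation*}
Together with \eqref{eq:star}, this proves (a).

Let $P$ be the distribution of $(\A,\B,T)$ when the protocol is run on independent uniform tables, with all other registers maximally mixed. Then $P(T|\A\B)=\alpha\beta$, and under $P$ each message depends only on the sender's table and the earlier messages. Set
\begin{equation*}
h=H(\omega|\A\B T),\qquad x=\E\log(\alpha\beta/\lambda^2)\geq0.
\end{equation*}
We have $H(\A\B T)=H(ZT)+2(nE_1-\Delta_0)-h$. As $k$ and $k'$ have the same conditional law, \eqref{eq:star} yields
\begin{equation}
D(Q_{\A\B T}\Vert P)+x\leq h+\gamma n.\label{eq:budget}
\end{equation}
By the chain rule, the divergence bounds the quantity in (b). It remains to show that, for $C$ as in (c),
\begin{equation}
\tfrac N4\E|S|\leq\Delta(U_SV_S|C)+x,\label{eq:learn}
\end{equation}
and that $h$ is negligible.

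Fix $C$, and let $a,b$ now range over tables on $S$. We claim that for all distributions $P_1,P_2$,
\begin{equation}
\sum_{a,b\text{ consistent}}\!\!\sqrt{P_1(a)P_2(b)}\,\frac{\lambda^2}{\alpha\beta}\leq O(2^{N/2})^{|S|}.\label{eq:disc}
\end{equation}
At the cost of a factor $O(1)^{|S|}$, restrict to fixed game keys. Then $\lambda^2/\alpha\beta=|\Tr[K_aP_{ab}L_b]|^2$, where $\|K_a\|_2=\|L_b\|_2=1$ and $P_{ab}$ is the Pauli operator on the spare cells of $S$. Expand $P_{ab}\otimes\overline{P_{ab}}=\sum_\chi\chi(P_{ab})\Pi_\chi$ in Bell projectors.

Suppose that $\chi$ is trivial exactly on the locks in $S_0\subseteq S$. Consider the matrix with entries $\chi(P_{ab})$ on the consistent pairs with these keys, and zero elsewhere. It is a tensor product of convolution matrices. Their eigenvalues are combinations of the sums in \eqref{eq:weil}, so its norm is at most $O(2^N)^{|S_0|}O(2^{N/2})^{|S\setminus S_0|}$. Summing over these $\chi$,
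\begin{equation*}
\textstyle\sum_\chi\|(K_a\otimes\overline{K_a})\Pi_\chi\|_2^2\leq2^{-N|S_0|},
\end{equation*}
because the sum is at most $2^{-N|S_0|}$ times the purity of a marginal of $K_a^\dagger K_a$. The same holds for $L_b$. The Cauchy--Schwarz inequality and a sum over $S_0$ prove \eqref{eq:disc}.

Apply \eqref{eq:gibbs} to \eqref{eq:disc}, with $P_1,P_2$ the marginals of the consistent pair given by $(Z,k)$. This gives
\begin{multline*}
x\geq H(ab|C)-\tfrac12H(a|C)-\tfrac12H(b|C)\\
-(N/2+O(1))\E|S|.
\end{multline*}
The pair $(a,b)$ contains $U_S$ and the open entries of $V_S$. Each of $a$ and $b$ is longer than $U_S$ by $O(|S|)$ bits. So the three entropy terms sum to at least $(N-O(1))\E|S|-\Delta(U_SV_S|C)$, which proves \eqref{eq:learn}.

Finally, let $\tilde\omega$ be an independent copy of $\omega$ given $(\A,\B,T)$. Let $S$ consist of the second locks of the copies where the two differ, and write $\E|S|=\kappa n$. With $G=\omega+\tilde\omega$ and $h_2$ the binary entropy,
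\begin{equation*}
h\leq H(G)\leq n(h_2(\kappa)+s\kappa).
\end{equation*}
Let $C$ consist of $T,\omega,\tilde\omega$, all pointer entries, and the tables outside $S$. The key cells of $S$ that are open under $\omega$ are closed under $\tilde\omega$. Apply (a) to them with $\tilde\omega$, and then to the other key cells with $\omega$. This gives $\Delta(U_SV_S|C)\leq4\gamma n+2H(G)$. Now \eqref{eq:budget} and \eqref{eq:learn} imply
\begin{equation*}
N\kappa/4\leq3h_2(\kappa)+3s\kappa+5\gamma.
\end{equation*}
Hence $\kappa$ is exponentially small in $N$, and $h$ is negligible.
\end{proof}

\section{Proof of Lemma~\ref{lem:schedule}}\label{app:schedule}

Choose $\eps=2^{-cN}$ such that $n\eps^6$ bounds the quantities in Lemma~\ref{lem:tables}(a) and (b). We build a growing \emph{record}, in the course of which locks are \emph{declared}. All probabilities are conditioned on the current record. We describe Alice's side, and Bob's is symmetric.

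\subsection{The record}

A lock is \emph{exposed} for Alice if one of her pointer bits in it takes some value with probability at least $1-\eps$. A first lock also counts as exposed if the second lock of its copy is. A set $S$ of undeclared locks is \emph{admissible} if declaring it leaves no second lock declared without the first. Let $\delta(S)$ be the deficiency of $U_S$ given Alice's pointer entries on $S$.

For a random variable $G$ and an admissible set $S=S(G)$, define the \emph{score}
\begin{equation}
\E\bigl[\delta(S)+\eps^2|S_{\rm exp}|-\eps|S\setminus S_{\rm exp}|\bigr]-\tfrac{16}\eps I(G;\A).\label{eq:score}
\end{equation}
Here $S_{\rm exp}$ is the exposed part of $S$, and the bracket is evaluated given $G$. Maximizing the score amounts to taking the concave envelope of an upper semicontinuous function on a simplex. So the maximum is attained by some $G$ with finitely many values, and it is non-negative.

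When Alice sends $m_t$, her \emph{turn} has three steps.
\begin{enumerate}
\item Record her tables for the locks declared in the previous turn.
\item Record $m_t$.
\item Generate from $\A$, with fresh randomness, a \emph{hint} $G$ of maximal score. Record it, declare $S(G)$, and record her tables for $S(G)$. Repeat until $S(G)$ is empty.
\end{enumerate}
Tables are recorded with the pointer entries first, then the key entries bit by bit. After the last turn, declare the set $S_\infty$ of remaining locks. Then record all missing tables, beginning with the last sender.

At the end of Alice's turn, no pair $(G,S)$ has positive score for her, since otherwise the last hint could have been improved. Before her first turn, the same holds up to $2n\eps^6$, because the bracket in \eqref{eq:score} is at most twice the deficiency of $\A$.

\subsection{Estimates}

We use two bounds. First, an item $G$ recorded in Alice's turn changes $I(\A;\B)$ by $I(G;\B|\A)-I(G;\B)$. The positive term vanishes unless $G$ is a message. For a message, its expectation is at most $I(m_t;\B|\A,m_{<t})$, since the record is generated from $(\A,\B,m_{<t})$. Lemma~\ref{lem:tables}(b) therefore gives:
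\begin{itemize}
\item[(B1)] The recorded items carry, in total, at most $n\eps^6$ information about the other party's table.
\end{itemize}
Second, let $\mathcal H$ be the total information of the hints about the tables that they were generated from. Further conditioning cannot increase the information in a hint. The chain rule and Lemma~\ref{lem:tables}(a) give:
\begin{itemize}
\item[(B2)] Conditioned also on $Z$, $T$, and the other party's table, the closed bits have total deficiency at most $2n\eps^6+\mathcal H$ at the moments when they are recorded.
\end{itemize}

Apply the bound on scores at the end of a turn, with $G$ equal to the whole next turn, and sum using (B1). Taking for $S$ the locks declared in that turn shows that the sets recorded in step 1 have total $\delta$ at most $O(n\eps)$. The same holds for the sets recorded at the very end. Taking for $S$ all exposed locks gives:
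\begin{itemize}
\item[(B3)] Count the locks that are undeclared at the start of a turn and exposed for the receiver at its end. The expected total over all turns is $O(n\eps^3)$.
\end{itemize}

Let $\mathcal D$ be the expected total $\delta$ of the sets declared in step 3. Let $\mathcal U$ be the expected number of unexposed locks in them. Since the scores are non-negative,
\begin{equation}
\tfrac{16}\eps\mathcal H+\eps\,\mathcal U\leq\mathcal D+2n\eps^2.\label{eq:scores}
\end{equation}

To bound $\mathcal D$, consider a bit of Alice's key cell $(i,c,c')$ that is about to be recorded in step 3. Call it \emph{blocked} if Bob's pointer bit $i$ differs from $c'$. A blocked bit is closed. Let $p$ be the probability of this event. Let the bit equal one with probability $\frac12+x$, and with probability $\frac12+x'$ if it is blocked. By Pinsker's inequality,
\begin{align*}
p\,\Delta(\text{bit})&\leq4px^2\leq8px'^2+8p(x-x')^2\\
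&\leq4p\,\Delta(\text{bit}\,|\,\text{blocked})+4I(\text{bit};\B).
\end{align*}
By (B1) and (B2), the bits with $p\geq\eps/2$ contribute at most $\frac8\eps(\mathcal H+3n\eps^6)$ to $\mathcal D$. If $p<\eps/2$ for some bit of a lock, Markov's inequality shows that the lock is exposed for Bob at the end of the turn with probability at least $1/2$. By (B3), such locks contribute $O(Nn\eps^3)=O(n\eps^2)$. With \eqref{eq:scores}, we conclude that
\begin{equation*}
\mathcal D=O(n\eps^2),\qquad\mathcal H=O(n\eps^3),\qquad\mathcal U=O(n\eps).
\end{equation*}

\subsection{The disclosures}

The sequence in Lemma~\ref{lem:schedule} contains the messages and hints in the order of the record. Locks are disclosed as soon as they are declared, first locks before second ones. Each disclosure is followed by the closed entries of both tables for that lock. The hints and closed entries are the auxiliary variables. The past of this sequence contains the record whenever a message or hint occurs.

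The hints carry at most $\mathcal H$ information about $(Z,T)$. The information in closed entries is at most their deficiency given $(Z,T)$ and the past. As in (B2), this sums to at most $2n\eps^6+\mathcal H$. This proves item 3.

A lock that is exposed when it is declared comes with a pointer bit $i$, not yet recorded, whose value is predicted with error at most $\eps$. If $i$ is not the location, this bit is closed. By (B2) and Pinsker's inequality, such predictions are then wrong with probability one half, up to a total error $O(n\eps^{3/2})$. So the expected number of locks with a wrong $i$ is $O(n\eps)$. The location of a second lock also determines that of the first. Since $\mathcal U=O(n\eps)$, Fano's inequality shows that the locations outside $S_\infty$ have negligible total entropy.

Next, omit the locations from the sequence, and reveal for each lock both pointer tables, then $U$, then $V$. Everything that precedes such a $U$ is known from $\B$ and the record at the moment when this $U$ is recorded. The same holds for $V$ with $\A$. By (B1) and the bounds on $\delta$, the key entries have total deficiency $O(n\eps)$. By the chain rule, putting the locations back increases this by at most their total conditional entropy. This entropy is negligible, apart from $s\,\E|S_\infty|$.

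Now apply Lemma~\ref{lem:tables}(c) to $S_\infty$, with $C$ the past at its declaration together with all locations. It shows that $(N/4-s)\E|S_\infty|$ is negligible. Items 1 and 2 follow, since $(u,v)$ is part of the key entries.\hfill$\square$

\section{Proof of Lemma~\ref{lem:lock}}\label{app:lock}

We use the Stein--Hirschman inequality \cite[Theorem~3.1]{SBT17}. For a matrix function $X$ that is analytic and bounded on the strip $0\leq\operatorname{Re}\xi\leq1$,
\begin{multline}
\log\|X(\theta)\|_p^2\leq\mu\,\E_0\log\|X(it)\|_2^2\\
+\theta\,\E_1\log\|X(1+it)\|_1^2,\label{eq:SH}
\end{multline}
where $\E_0$ and $\E_1$ average over real $t$ with densities that depend only on $\theta$.

Normalize $\N(\Omega)=1$. The Schmidt coefficients of $\Omega$ then form a diagonal matrix $\varrho^{1/p}$ with $\Tr\varrho=1$. Moving the references to the input side turns the Schmidt bases into operators $K,L$, such that substituting $\psi$ gives $(K\otimes L)(\psi\otimes\varrho^{1/p})$. The normalized partial traces of $K^\dagger K$ and $L^\dagger L$ over the input registers equal $I$.

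Let $g=g(u+v)$ collect the shifts and phases of the closed and spare cells, and the game key $\zeta$. Apart from $|u\rangle|v\rangle$, the substituted state is a standard maximally entangled state of Alice's remaining registers, followed by an isometry on Bob's side that depends on $g$. Let $K_u$ be $K$ with $u$ inserted. Absorb $v$ and the isometry into $L$, and call the transpose $L_{v,g}$. This makes sense for every string $g$. With $\tau=2^{-E}I\otimes\varrho$,
\begin{equation*}
\Omega_{uv}=2^{\theta E/2}X_{uv}(\theta),\quad X_{uv}(\xi)=K_u\tau^{\frac{1+\xi}2}L_{v,g(u+v)}.
\end{equation*}
So we have to bound $\E_q\log\|X_{uv}(\theta)\|_p^2$ by $\delta+\mu\Xi$. Define
\begin{equation*}
\alpha_u=\tau^{\frac12}K_u^\dagger K_u\tau^{\frac12},\quad\beta_{v,g}=\tau^{\frac{1+it}2}L_{v,g}L_{v,g}^\dagger\tau^{\frac{1-it}2}.
\end{equation*}
Their traces $a_u$ and $b_v$ have mean one for uniform $u,v$. The latter does not depend on $g$, because Bob's input registers are maximally mixed. All $K_u$ and $L_{v,g}$ have norm $2^{O(N)}$.

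\subsection{The general bound}

We have $\|X_{uv}(1+it)\|_1^2=a_ub_vF_{uv}$, where $F_{uv}$ is the squared fidelity of the normalized $\alpha_u$ and $\beta_{v,g(u+v)}$. With the distribution $q_0=2^{-2N}a_ub_v$, inequality \eqref{eq:SH} gives
\begin{multline*}
\E_q\log\|X_{uv}(\theta)\|_p^2\leq O(\mu N)\\
+\theta\bigl(\delta-D(q\Vert q_0)+\E_1\E_q\log F_{uv}\bigr).
\end{multline*}
This proves the claim with $\Xi=O(N)$.

\subsection{Removing the lock}

Let $\delta\leq\mu$. As $1+\log\nu\geq0$, we may assume that the left side above exceeds $\delta$. Then $D(q\Vert q_0)$ and, for some $t$, $-\E_q\log F_{uv}$ are $O(\mu N)$. Fix this $t$ in $\beta$, and put $\eta=(\mu N)^{1/4}=N^{-5/4}$. Both $q$ and $q_0$ are within $O(\eta^2)$ of uniform in total variation. For uniform $u,v$, it follows that
\begin{equation}
\E\|\alpha_u-\beta_{v,g(u+v)}\|_1=O(\eta^2).\label{eq:close}
\end{equation}
By the Powers--St\o rmer inequality, the mean of $\Tr[\sqrt{\alpha_u}\sqrt{\beta_{v,g(u+v)}}]$ is $1-O(\eta^2)$.

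Expand $\sqrt{\beta_{v,g}}$ in characters of $g$. For a nontrivial character $\chi$, the convolution matrix with entries $\chi(g(u+v))$ has norm $O(2^{N/2})$, by \eqref{eq:weil}. The cell part of $g$ acts by Pauli conjugation, so its different characters belong to orthogonal operator subspaces. The key $\zeta$ has only $O(1)$ characters. Hence replacing $g(u+v)$ by an independent uniform $g$ changes the mean by $O(2^{-N/2})$. Returning to the trace norm, $\E\|\alpha_u-\beta_{v,g}\|_1=O(\eta)$ for independent $u,v,g$.

Let $\bar A$ be the average of $K_u^\dagger K_u$ over $u$ and over Pauli conjugations of the cells. Let $\bar B_\zeta$ be the average of $L_{v,g}L_{v,g}^\dagger$ over $v$ and the cell part of $g$. These operators act trivially on the cells and have norm $O(1)$. Define states $\bar\alpha,\bar\beta_\zeta$ from them as above. Convexity, the triangle inequality, and \eqref{eq:close} show that
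\begin{equation}
\E\|\alpha_u-\bar\alpha\|_1,\ \ \|\bar\alpha-\bar\beta_\zeta\|_1,\ \ \E\|\beta_{v,g(u+v)}-\bar\beta_\zeta\|_1\label{eq:flat}
\end{equation}
are all $O(\eta)$, for every $\zeta$.

\subsection{Extracting a strategy}

For real $t'$, put $h_\zeta=\|\bar A^{1/2}\tau^{(1+it')/2}\bar B_\zeta^{1/2}\|_2^2=O(1)$. Write $\langle\cdot\rangle$ for expectations in the unit vector $\varrho^{(1+it')/2}$. Averaging over the phases in $\zeta$ dephases the game registers.

For a first lock, let $2A^e_a$ and $2^sB^{e'}_b$ be the diagonal blocks of $K^\dagger K$ and $L^\dagger L$ in the game registers, after the normalized partial trace over all cells. From \eqref{eq:half},
\begin{equation}
\E_\zeta h_\zeta=2\,\E_{\pi,e}\sum_b\bigl\langle A^e_{w+f(b)}\otimes B^{\pi(e)}_b\bigr\rangle.\label{eq:win}
\end{equation}
Let $A^e=\sum_aA^e_a$ and $B^{e'}=\sum_bB^{e'}_b$. In the middle term of \eqref{eq:flat}, take the block $e$ and trace out the remaining input registers. This shows that $\varrho^{1/2}A^e\varrho^{1/2}$ is $O(\eta)$-close to $\varrho^{(1+it)/2}(B^{\pi(e)})^{\mathsf T}\varrho^{(1-it)/2}$. The graph of pairs is connected, and $A^e$ has mean $I$. So all these operators are $O(\eta)$-close to $\varrho$.

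Thus applying $\sum_a|a\rangle\otimes(A^e_a)^{1/2}$ to the shared vector changes Bob's marginal by $O(\eta)$. By Uhlmann's theorem, an isometry of Alice produces the same vector up to $O(\sqrt\eta)$, as in ref.~\cite{JPY14}. Since Bob's operators are bounded, we may replace $\{A^e_a\}_a$ in \eqref{eq:win} by a measurement, at a cost $o(1)$. We then do the same for Bob. Lemma~\ref{lem:game} gives $\E_\zeta h_\zeta\leq2\nu+o(1)$.

For a second lock, let $A_j$ and $B_j$ be the corresponding diagonal blocks, each family having mean $I$. Then $A_j\leq2^{s-1}I$, so
\begin{equation*}
\E_\zeta h_\zeta=\E_j\langle A_j\otimes B_{j+w'}\rangle\leq2^{s-1}.
\end{equation*}
In both cases $\E_\zeta h_\zeta\leq2^\Xi$, with $\Xi$ as in the lemma, uniformly in $t'$.

\subsection{A second interpolation}

By polar decomposition, enlarging the output space if needed, write $K_u=K_u^0+K_u^1$, where $K_u^0=\|\sqrt{\alpha_u}\sqrt{\bar\alpha}\|_1W_u\bar A^{1/2}$ for an isometry $W_u$, and $K_u^1\tau^{1/2}$ is orthogonal to $K_u^0\tau^{1/2}$. Then $\|K_u^1\tau^{1/2}\|_2^2=a_u\epsilon_u$, where $\epsilon_u\in[0,1]$ is the infidelity of $\alpha_u/a_u$ and $\bar\alpha$. By \eqref{eq:flat}, $\E_q\epsilon_u=O(\eta)$. Decompose $L_{v,g(u+v)}$ in the same way, using $\bar B_\zeta$.

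In $X_{uv}(\xi)$, multiply $K^1$ and $L^1$ by $2^{cN(\xi-\theta)}$, for a large constant $c$. This leaves $X_{uv}(\theta)$ unchanged. On the line $\operatorname{Re}\xi=0$, these parts are suppressed, so that
\begin{equation*}
\|X_{uv}\|_2\leq\sqrt{a_ub_vh_\zeta}+2^{-N}.
\end{equation*}
Under $q_0$, the key $\zeta$ is within $o(1)$ of uniform. By \eqref{eq:gibbs},
\begin{equation*}
\E_q\log\|X_{uv}\|_2^2\leq\delta+\Xi+o(1).
\end{equation*}
On the line $\operatorname{Re}\xi=1$, orthogonality shows that the squared norm of the modified $K_u\tau^{1/2}$ is $a_u(1+O(\mu N)\epsilon_u)$, and similarly for Bob. The Cauchy--Schwarz inequality gives
\begin{align*}
\E_q\log\|X_{uv}\|_1^2&\leq\E_q\log(a_ub_v)+O(\mu N\eta)\\
&\leq\delta+o(\mu).
\end{align*}
Inserting both bounds into \eqref{eq:SH} completes the proof.\hfill$\square$

\end{document}
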